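# Approximating Uniform Facility Location via Graph Neural Networks: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Morris, Jegelka, and Sohler showed that a constant-depth message-passing neural network (MPNN) approximates uniform facility location on $n$ points within a factor of $\mathcal O(\log n)$. Their proof combines a descent through balls of shrinking radii, an imported bound on the sum of the Mettu–Plaxton radii, and a coupling. We give a short, self-contained proof that needs none of the three. It rests on the known inequality $r_x\le r_y+d(x,y)$. Summing it over $y$ bounds the connection cost, and summing it over $x$ compares the radii with the optimum. For the same network and weights, we obtain the factor $2(1+c\ln n)$ for every value $c\ge1$ of the network's scaling constant. The leading term is tight for this network. The argument also gives the constant-factor guarantee of their recursive algorithm.

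## 1 Introduction

Message-passing graph neural networks (MPNNs) (Gilmer et al., 2017) are widely used as learned heuristics in combinatorial optimization, but they seldom come with a worst-case guarantee. Qian et al. (2026) obtained one for the *uniform facility location problem* (UniFL). Their network estimates a radius at each point and turns it into a probability of opening a facility there. Their main result (Proposition 3 of their paper) says that suitable weights give expected cost $\mathcal O(\log n)$ times the optimum on every $n$-point metric space.

The network is elementary, but its analysis has three substantial parts. First, an iterative descent finds, near each point, a ball whose members all have sufficiently large radii. Second, a theorem of Bădoiu et al. (2005) compares the sum of the radii with the optimum. That theorem in turn uses the greedy algorithm of Mettu and Plaxton (2003) and its analysis. Third, a coupling transfers the guarantee from exact to estimated radii.

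**Contributions** We prove the result directly from the definitions. Concretely,

1. we bound the sum of the radii by $2\,\mathrm{Opt}-1$ in two lines, with no auxiliary algorithm or linear program. The only tool is the inequality $r_x\le r_y+d(x,y)$, which also replaces the descent.
2. We treat exact and estimated radii in one calculation, so no coupling is needed. This gives the main result with the explicit factor $2(1+c\ln n)$, for $c\ge1$ rather than $c\ge2$.
3. We use the same calculation to show that the recursive algorithm of Qian et al. has a constant approximation factor for every fixed $c>0$, rather than $c\ge6$.

*In short, the guarantee follows from summing one inequality in two ways.*

### 1.1 Related work

We review the closest work and identify the ideas we borrow.

**MPNNs with guarantees** Yau et al. (2024) showed that MPNNs can represent approximation algorithms based on semidefinite programming. The network and both algorithms studied here are due to Qian et al. (2026). We also keep, and reprove, two short steps of their analysis: the error bound for the radius estimate, and the invariant with constant 13 for the recursion.

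**Radii and the optimal cost** Mettu and Plaxton (2003) introduced the radii. Bădoiu et al. (2005) bounded their sum by $6\,\mathrm{Opt}$, and Berns et al. (2012) gave a version for non-uniform opening costs. Both proofs pass through the greedy solution. We use Mettu and Plaxton's idea of spreading a facility's opening cost over its ball, but apply it only to an optimal solution. Czumaj et al. (2024) use sampling proportional to the radii within a parallel algorithm. Their analysis also tracks radii that halve along a sequence of points.

**Radii as a fractional solution** The inequality $r_x\le r_y+d(x,y)$ is known, and so is the fact that the radii form a fractional cover. Bhattacharya et al. (2024) showed that rescaled radii are feasible opening variables for the facility location linear program, and proved a Lagrangian-multiplier-preserving guarantee for them. Czumaj et al. (2026) extended this to distorted distances and to powers of distances. They also show that a ball of radius $\mathcal O(r_x)$ around $x$ has total opening at least one. Our sum over $y$ is this feasibility observation, and we round it in the standard way for set cover (Vazirani, 2001, Chapter 14). The observation alone removes only the descent from the proof of Qian et al. Here, the comparison with the optimum comes from the same inequality, so the cost analyses of these papers are not needed either.

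## 2 Background

This section collects the definitions. No result from the literature is assumed in the proofs.

**Basic notations** We write $u_+=\max\{u,0\}$ for the ReLU function. In a finite metric space $(\mathcal X,d)$, let $B(x,r)=\{y\in\mathcal X: d(x,y)\le r\}$ and $d(x,F)=\min_{f\in F}d(x,f)$, with $d(x,\emptyset)=\infty$.

**MPNNs** In an MPNN layer on an edge-weighted graph, each vertex sums the messages from its neighbors and applies an update map. Our message and update maps are feed-forward ReLU networks shared by all vertices, and a message depends only on the edge weight.

### 2.1 Uniform facility location

An instance is a metric space $S=(\mathcal X,d)$ with $|\mathcal X|=n\ge1$. Its optimal cost is

$$\mathrm{Opt}_S=\min_{\emptyset\ne F\subseteq\mathcal X}\Big(|F|+\sum_{x\in\mathcal X}d(x,F)\Big).$$

For $x\in\mathcal X$ and $a\ge0$, let $\varphi_x(a)=\sum_{y\in\mathcal X}(a-d(x,y))_+$. Every term is nondecreasing in $a$, and the term $y=x$ equals $a$. Hence

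$$\varphi_x(b)-\varphi_x(a)\ge b-a\qquad\text{for }0\le a\le b.\tag{1}$$

Since $\varphi_x$ is continuous and $\varphi_x(0)=0$, there is a unique $r_x\in(0,1]$ with $\varphi_x(r_x)=1$, called the *radius* of $x$. Setting $w_{xy}=(r_x-d(x,y))_+$, this definition reads

$$\sum_{y\in\mathcal X}w_{xy}=\sum_{y\in B(x,r_x)}w_{xy}=1.\tag{2}$$

**Graph representation** The network's input is the graph $G_S$ on $\mathcal X$ that joins distinct points $x,y$ by an edge of weight $d(x,y)$ whenever $d(x,y)\le1$.

**From probabilities to a solution** Given $p\in[0,1]^{\mathcal X}$, form $F_1$ by opening each $x$ independently with probability $p_x$. A point with $d(x,F_1)<1$ connects to a nearest member of $F_1$. Every other point opens its own facility. The total paid is

$$\mathrm{cost}(\mathcal X,p)=|F_1|+\sum_{x\in\mathcal X}\min\{1,d(x,F_1)\}.\tag{3}$$

The UniFL objective of the final set of facilities is at most this amount.

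## 3 A direct analysis of the MPNN for the UniFL

We begin with the radii, and then treat sampling, the network, and the recursion. Full proofs are in Appendix A. The main result needs only A.1 and A.2.

### 3.1 Sampling by radii

The following lemma contains all the geometry needed for the main result.

**Lemma 1.** *In every UniFL instance $S=(\mathcal X,d)$:*

*(i) $r_x\le r_y+d(x,y)$, or equivalently $w_{xy}\le r_y$, for all $x,y\in\mathcal X$;*

*(ii) $\sum_{x\in\mathcal X}r_x\le2\,\mathrm{Opt}_S-1$.*

Part (ii) comes from summing (i) over $x$, with $y$ the optimal facility serving $x$. Summing (i) over $y$ instead, and using (2), shows that the radii in $B(x,r_x)$ add up to at least one. Sampling by radii is therefore likely to hit this ball. The next statement leaves enough slack to cover estimated radii too.

**Proposition 2.** *Let $S=(\mathcal X,d)$ have $n$ points, let $c\ge1$, and set $\lambda=c\ln n$. If $p\in[0,1]^{\mathcal X}$ satisfies*

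$$\min\{1,\lambda r_x\}\le p_x\le\lambda\,(r_x+1/n)\qquad\text{for all }x\in\mathcal X,\tag{4}$$

*then $\mathbb E[\mathrm{cost}(\mathcal X,p)]\le2(1+\lambda)\,\mathrm{Opt}_S$.*

The choice $p_x=\min\{1,\lambda r_x\}$ is the algorithm SimpleUniformFL of Qian et al., so their Proposition 2 is a special case.

### 3.2 The MPNN architecture

We use the network of Qian et al. with their $k=n$ bins and grid $a_i=i/n$, for $0\le i\le n$. At each vertex $x$, it computes

$$t_x^{(i)}=\min\{1,\varphi_x(a_i)\},\qquad \hat r_x=\sum_{i=0}^{n-1}\min\Big\{\frac1n,\,1-t_x^{(i)}\Big\},\qquad p_x=\min\{1,\,c\ln(n)\,\hat r_x\}.\tag{5}$$

**Approximation guarantees** The estimate satisfies $r_x\le\hat r_x\le r_x+1/n$, so the outputs obey (4). This gives the main result, which is Proposition 3 of Qian et al. with an explicit constant.

**Proposition 3 (main result).** *For every $n\ge1$ and $c\ge1$, there is an MPNN of constant depth and width $\mathcal O(n)$, with weights depending only on $n$ and $c$, that computes (5) on $G_S$ for every $n$-point instance $S=(\mathcal X,d)$. Its outputs satisfy*

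$$\mathbb E[\mathrm{cost}(\mathcal X,p)]\le2(1+c\ln n)\,\mathrm{Opt}_S.$$

No analysis of this network can improve the leading term.

**Proposition 4.** *Fix $c\ge1$. As $n\to\infty$, there are $n$-point instances on which (5) has expected cost at least $(2-o(1))\,c\ln(n)\,\mathrm{Opt}_S$.*

### 3.3 A constant factor by recursion

Qian et al. reach a constant factor by sampling in rounds, without the factor $\ln n$. Their algorithm UniformFLRecursionStart begins with $X^1=\mathcal X$ and $F^0=\emptyset$. For $t=1,2,\dots$, while $X^t\ne\emptyset$, it performs these steps.

1. Compute the radii $r_x^t$ of the instance $(X^t,d)$.
2. Open each $x\in X^t$ independently with probability $\min\{1,\,c\,d(x,F^{t-1}),\,c\,r_x^t\}$. Add the opened points to $F^{t-1}$ to obtain $F^t$.
3. Assign each $x\in X^t$ with $d(x,F^t)\le6r_x^t$ to a nearest member of $F^t$. The unassigned points form $X^{t+1}$.

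**Proposition 5.** *For every $c>0$ and every instance $S$, this algorithm terminates almost surely and has expected cost at most $26(c+2)\,\mathrm{Opt}_S$.*

## 4 Limitations and future directions

We address the approximation guarantees of Qian et al. Their lower bound for arbitrary deterministic MPNNs and their result on learning from finite data are separate statements, which we do not revisit. Like their approximation theorem, Proposition 3 concerns explicitly chosen weights and does not describe what gradient descent finds.

*Looking ahead*, their lower bound of $\frac12\ln n$ and our upper bound of $2\ln n+2$ leave open the best leading constant for deterministic MPNNs followed by independent sampling. It would also be useful to find an equally short argument for non-uniform opening costs, where Lemma 1(i) fails.

## 5 Conclusion

We proved the approximation guarantee for the MPNN of Qian et al. without a descent, a coupling, or an imported bound on the optimum. The argument gives the tight leading constant for their network and extends to their recursive algorithm. *Both the connection cost and the opening cost are controlled by the fact that the radius is 1-Lipschitz.*

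## References

- M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.
- A. Berns, J. Hegeman, and S. V. Pemmaraju. Super-fast distributed algorithms for metric facility location. *ICALP*, 2012. arXiv:1308.2473.
- S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, and N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. *FOCS*, 2024.
- A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, and P. Veselý. Fully-scalable MPC algorithms for clustering in high dimension. *ICALP*, 2024. arXiv:2307.07848.
- A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, and W. Wang. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954, 2026.
- J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.
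- C. Qian, C. Morris, S. Jegelka, and C. Sohler. Learning to approximate uniform facility location via graph neural networks. *ICML*, 2026. arXiv:2602.13155.
- V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
- M. Yau, N. Karalias, E. Lu, J. Xu, and S. Jegelka. Are graph neural networks optimal approximation algorithms? *NeurIPS*, 2024.

## A Deferred proofs

### A.1 Approximation factor of sampling by radii

**Proof of Lemma 1.** (i) Let $a=r_x-d(x,y)$. We must show $a\le r_y$, and may assume $a>0$. The triangle inequality gives $a-d(y,z)\le r_x-d(x,z)$ for every $z$. Hence $\varphi_y(a)\le\varphi_x(r_x)=1=\varphi_y(r_y)$, and $a\le r_y$ by (1).

(ii) Let $F$ be optimal, and let $f\in F$ be nearest to $x$. By (i) and the definition of $w_{fx}$,

$$r_x\le r_f+d(x,f)\le w_{fx}+2\,d(x,F).$$

Summing over $x$ and using (2) gives

$$\sum_x r_x\le\sum_{f\in F}\sum_x w_{fx}+2\sum_x d(x,F)=2\,\mathrm{Opt}_S-|F|\le2\,\mathrm{Opt}_S-1.\qquad\square$$

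**Proof of Proposition 2.** Fix $x$. By (4) and Lemma 1(i), we have $p_y\ge\min\{1,\lambda w_{xy}\}$ for every $y$. Since $1-\min\{1,u\}\le e^{-u}$, independence and (2) give

$$\Pr[\text{no point of }B(x,r_x)\text{ is sampled}]\le\prod_{y\in B(x,r_x)}e^{-\lambda w_{xy}}=e^{-\lambda}.\tag{6}$$

As $e^{-\lambda}\le1/n$, it follows that $\mathbb E[\min\{1,d(x,F_1)\}]\le r_x+1/n$. By (3), (4), and Lemma 1(ii),

$$\mathbb E[\mathrm{cost}(\mathcal X,p)]\le(\lambda+1)\sum_x\Big(r_x+\frac1n\Big)\le2(\lambda+1)\,\mathrm{Opt}_S.\qquad\square$$

### A.2 Approximation factor of the MPNN

**Proof of Proposition 3.**

*The network computes (5).* Each neighbor $y$ sends $x$ the vector with entries $(a_i-d(x,y))_+$. The vertex $x$ sums these messages and adds the bias $a_i$ to entry $i$, which accounts for the term $y=x$. The result is $(\varphi_x(a_i))_i$, because points at distance greater than $1$ contribute zero. The rest of (5) consists of affine maps and three stages of minima with constants. Each stage is one ReLU layer of width $\mathcal O(n)$, since $\min\{b,u\}=b-(b-u)_+$. All weights depend only on $n$ and $c$.

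*The outputs satisfy (4).* The $i$th summand of $\hat r_x$ vanishes if $a_i\ge r_x$. The other $\lceil nr_x\rceil$ summands are at most $1/n$ each, so $\hat r_x\le r_x+1/n$. If $a_i<r_x$, then (1) gives

$$1-t_x^{(i)}=\varphi_x(r_x)-\varphi_x(a_i)\ge r_x-a_i,$$

so the $i$th summand is at least the length of $[a_i,a_{i+1}]\cap[0,r_x]$. These lengths add up to $r_x$, so $\hat r_x\ge r_x$. Thus (4) holds, and Proposition 2 applies. $\square$

This completes the proof of the main result.

### A.3 Tightness of the leading term

**Proof of Proposition 4.** Let $n\ge9$ and $\delta=n^{-1/2}$. Take a center and $n-1$ leaves, each at distance $\delta$ from the center and $2\delta$ from the other leaves. Opening the center shows $\mathrm{Opt}_S\le1+(n-1)\delta$.

A leaf $x$ has $\varphi_x(2\delta)=3\delta\le1$, so $\hat r_x\ge r_x\ge2\delta$. For large $n$ we have $2\delta c\ln n\le1$, and hence $p_x\ge2\delta c\ln n$. The expected opening cost is then at least $2(n-1)\delta\,c\ln n$. The claim follows because $(n-1)\delta\to\infty$. $\square$

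### A.4 Approximation factor of the recursion

**Proof of Proposition 5.** Radii and balls without a superscript refer to the original instance. For $x,y\in X^t$, let $w_{xy}^t=(r_x^t-d(x,y))_+$.

*A point survives a round with probability at most $e^{-c}$.* Condition on the rounds before $t$, and let $x\in X^t$. If $d(x,F^{t-1})\le r_x^t$, then $x$ is certainly assigned. Otherwise, every $y\in X^t$ satisfies $d(y,F^{t-1})\ge w_{xy}^t$ by the triangle inequality, and $r_y^t\ge w_{xy}^t$ by Lemma 1(i). So $y$ opens with probability at least $\min\{1,c\,w_{xy}^t\}$.

Now apply the calculation (6) in $(X^t,d)$, with $c$ in place of $\lambda$. With probability at least $1-e^{-c}$, a facility opens within distance $r_x^t$ of $x$, and $x$ is assigned. Hence the expected number of rounds in which $x$ takes part is at most $1/(1-e^{-c})\le1+1/c$. In particular, the algorithm terminates almost surely.

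*If $x\in X^t$, then $r_x^t=r_x$ or $d(x,F^{t-1})\le13r_x$.* The first alternative holds whenever $B(x,r_x)\subseteq X^t$. Otherwise, let $s<t$ be the first round in which some $y\in B(x,r_x)$ is assigned. Then $r_x^s=r_x$, and Lemma 1(i) gives $r_y^s\le r_x^s+d(x,y)\le2r_x$. Therefore

$$d(x,F^{t-1})\le d(x,y)+6r_y^s\le13r_x.$$

*The cost.* Under either alternative, $x$ opens in round $t$ with probability at most $13c\,r_x$, and pays at most $13r_x$ for its connection if it is assigned in that round. By Lemma 1(ii), the expected total cost is at most

$$\sum_x\Big(13c\,r_x\Big(1+\frac1c\Big)+13r_x\Big)=13(c+2)\sum_x r_x\le26(c+2)\,\mathrm{Opt}_S.\qquad\square$$
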